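# Sharp Size Limits on Decentralized Equilibrium-Set Stability of Power Systems under Random and Worst-Case Load Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract—** A decentralized stability certificate applies only while every bus stays in its certified region. This paper determines, up to a factor $N^{o(1)}$, how much load fluctuation per bus an $N$-bus grid can be guaranteed to absorb. We consider phasor networks with arbitrary topology and line strengths, whose impedance angles lie in an interval of half-width $\psi<\pi/2$, and set $\alpha=\sin^2(\psi/2)$. Suppose that the buses satisfy a strict, rotated form of input–output differential passivity (IODP) with uniform constants, and that the nominal equilibrium has a uniform margin. Then a stable certified equilibrium persists under all fluctuations of amplitude $cN^{-\alpha}$. It persists with high probability under independent zero-mean fluctuations of amplitude $o(N^{-\alpha/2})$. For $\psi>0$, neither exponent can be improved by any control law that is common to all buses and has a steady-state voltage-to-current map with bounded $C^2$ norm. Within this class, a size-independent tolerance is therefore possible exactly when all lines have the same impedance angle. A virtual impedance attains both exponents for every smooth, locally balanced device whose rest point is exponentially stable under constant input.

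**Note to Practitioners—** Bus-level stability tests usually leave one centralized task: computing the power flow of each scenario to see whether it falls in the certified regions. We give a sufficient local test that replaces this task and needs only the number of buses and the range of $X/R$ ratios. With a virtual impedance at the middle of the range of line angles, the guaranteed tolerance shrinks very slowly as the grid grows. Some shrinkage is unavoidable when the network is unknown, even for independent zero-mean fluctuations, because they cause mean feeder losses that a network with mixed $X/R$ ratios can amplify.

## I. INTRODUCTION

Grids with many small, fluctuating resources call for stability conditions that can be checked one device at a time and that cover many operating points. Yang, Yang and Liu [1] obtain such conditions from IODP. Each bus receives a certified region, and the set of equilibria in the product of these regions is stable. A scenario is certified by computing its equilibrium and testing membership. In their 39-bus experiment with independent load factors, the test shows no conservatism up to fluctuations of $\pm30\%$ and misses $10.6\%$ of the scenarios at $\pm45\%$.

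The stability conditions are independent of grid size, but the membership test need not be. Summing storage functions controls a sum of squares over the buses, whereas membership concerns the worst bus. That argument guarantees a tolerance of only order $N^{-1/2}$. This leads to our question: *how much fluctuation can decentralized control be guaranteed to tolerate as the grid grows?*

Many decentralized certificates are available, including frequency-domain and passivity conditions [2]–[4] and Krasovskii passivity [5]; see the survey [6]. They establish stability rather than the size dependence of a per-bus margin. Some nonlinear results assume a uniform $X/R$ ratio [7], and rotating the port by a line angle is an established technique [7], [8]. Scalable input-to-state stability gives size-independent peak bounds under dominance conditions on the coupling [9], [10], which arbitrary AC lines need not satisfy. Size-dependent limits of local feedback are known for vehicle strings and consensus lattices [11], [12]. We know of no matching bounds for nonlinear AC grids with mixed line angles.

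Our network inequality is a Hilbert-space-valued graph version of the condition known as $L^p$-dissipativity or $p$-ellipticity [13]–[15], and the critical value $p=1/\alpha$ comes from that theory. Our extremal network borrows ideas from irregular solutions of elliptic equations with complex coefficients [16] and from polyphase filters [17]. The contributions are as follows.

- **Certification without a power flow for each scenario.** Strict rotated IODP, a quadratic condition, implies large-signal $\ell^p$ bounds up to $p=1/\alpha$ (Theorem 2). Around a nominal equilibrium with uniform margin, this gives tolerances of order $N^{-\alpha}$ in the worst case and $N^{-\alpha/2}$ for independent fluctuations (Theorem 3).
- **A matching limit for decentralized control.** For $\psi>0$, we construct planar networks on which slightly larger fluctuations leave no steady state within the voltage limits. This holds for every common bus characteristic within a given $C^2$ bound, passive or not (Theorem 4). The random limit is a nonlinear effect that linearization does not detect.
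- **An optimal controller.** A rotated version of the I/O transformation of [1] attains both exponents for locally balanced devices that are exponentially stable under constant input (Theorem 8).

Section II gives the model, and Section III the device and network properties. Sections IV and V prove the guarantees and their optimality. Section VI contains examples, and Section VII concludes.

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$ and write $j=\sqrt{-1}$. The Euclidean norm is $|\cdot|$, and $D$ is the real derivative. For a vector indexed by buses, $\|v\|_p=(\sum_i|v_i|^p)^{1/p}$. Positive constants $c,C$ may change between lines and never depend on $N$.

## II. Problem Formulation

### A. Power System Model

*1) Buses:* Bus $i$ has voltage $V_i$ and draws the current $J_i$, where
$$\dot x_i=f_i(z_i),\qquad J_i=h_i(z_i),\qquad z_i=(x_i,V_i)\in\mathcal D_i.\tag{1}$$
The model includes the controller, shunts and nominal load. A static bus has no $x_i$. The region $\mathcal D_i$ is open, and $f_i,h_i$ are $C^2$. All voltages occurring in $\mathcal D_i$ lie in a fixed compact set $\Omega\subset\mathbb C\setminus\{0\}$. Devices with current input are treated in Section V-D.

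Put $\mathcal D=\prod_i\mathcal D_i$. A point $z$ has *margin* $r$ if each $\mathcal D_i$ contains the closed ball of radius $r$ about $z_i$.

*2) Network:* Fix $\theta$ and $0\le\psi<\pi/2$. Let $\mathcal N_N$ be the class of connected $N$-bus networks whose line impedances $1/y_{ik}$ have arguments in $[\theta-\psi,\theta+\psi]$. Their magnitudes are unrestricted. Write
$$(\boldsymbol YV)_i=\sum_k y_{ik}(V_i-V_k),\qquad \alpha=\sin^2(\psi/2)<\tfrac12.$$
The choice $\theta=\psi=\pi/4$ covers all resistive–inductive lines.

*3) Fluctuations:* A scenario $w\in[-1,1]^N$ adds the load current $w_i\ell(V_i)$ at bus $i$, where
$$\ell(V)=e^{-j\varphi}g(|V|)V$$
and $g>0$ is $C^2$. This covers constant-impedance, constant-current and constant-power loads and their mixtures at a fixed power factor. We cut $\ell$ off outside a neighborhood of $\Omega$, so that it is $C^2$ with compact support. Kirchhoff's law reads
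$$(\boldsymbol YV)_i+J_i+w_i\ell(V_i)=0.\tag{2}$$

A *random scenario* of amplitude $\varepsilon\le1$ is $w=\varepsilon\xi$. The $\xi_i$ are independent, with a fixed law on $[-1,1]$ of mean zero and variance $s^2>0$. The experiment in [1] uses the uniform law.

**Definition 1.** A scenario is *admissible* if (1)–(2) has an equilibrium in $\mathcal D$.

### B. Problem Statement

A bus model is *balanced* if it has a rest point $z^\circ$ with $f(z^\circ)=0$ and $h(z^\circ)=0$, so that local generation covers the nominal local load. If every bus uses this model, $w=0$ is admissible on every network.

**Definition 2.** Let all buses use one balanced model. Its *worst-case tolerance* $\varepsilon_N^{\rm wc}$ is the supremum of the $\varepsilon\le1$ for which every $w\in[-\varepsilon,\varepsilon]^N$ is admissible on every network in $\mathcal N_N$. Its *random tolerance* $\varepsilon_N^{\rm rd}$ is the supremum of the $\varepsilon\le1$ for which, on every such network, $\varepsilon\xi$ is admissible with probability at least $1/2$.

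We seek the best possible decay rates of these tolerances and a local controller that attains them with stable equilibria. The guarantees in Section IV also cover heterogeneous buses and nonzero nominal flows.

## III. Rotated IODP and Network Characterization

### A. Decentralized Condition

**Condition 1 (strict $\theta$-IODP).** There are $\sigma,b>0$ such that each bus has a $C^1$ function $S_i$ with $0\le S_i\le b|f_i|^2$ and
$$\dot S_i\le \operatorname{Re}\big(\overline{\dot V_i}\,e^{j\theta}\dot J_i\big)-\sigma\big(|f_i|^2+|\dot V_i|^2\big)\tag{3}$$
for all $z_i\in\mathcal D_i$ and $\dot V_i\in\mathbb C$. Derivatives are taken along $\dot z_i=(f_i,\dot V_i)$. The constant $b$ also bounds $\dim x_i$, $|\ell|$, and the first two derivatives of $f_i,h_i,\ell$.

For $\theta=0$, (3) is the IODP inequality of [1] with index $(\sigma,0)$ and a quadratic decay term.

### B. A Nonquadratic Property of the Network

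**Lemma 1.** Let the network belong to $\mathcal N_N$, and let $2\le p<\infty$ satisfy $p\alpha\le1$. For any vectors $v_i$ in a complex Hilbert space,
$$\sum_i\|v_i\|^{p-2}\operatorname{Re}\langle e^{j\theta}(\boldsymbol Yv)_i,v_i\rangle\ \ge\ \frac{1-p\alpha}{2\cdot4^{p-2}}\sum_{\text{lines }ik}|y_{ik}|\,\|v_i-v_k\|^p.$$

*Proof.* Put $\Phi(v)=\|v\|^{p-2}v$. The left side is a sum over lines of
$$|y_{ik}|\operatorname{Re}\langle e^{j\phi}\Delta,\Phi(v_i)-\Phi(v_k)\rangle,\qquad \Delta=v_i-v_k,\quad|\phi|\le\psi.$$
Let $v=v_k+t\Delta$. Where $v\neq0$, put $\tau=\langle\Delta,v/\|v\|\rangle$. Then
$$\frac{d}{dt}\operatorname{Re}\langle e^{j\phi}\Delta,\Phi(v)\rangle=\|v\|^{p-2}\big(\cos\phi\,\|\Delta\|^2+(p-2)\operatorname{Re}(e^{j\phi}\tau)\operatorname{Re}\tau\big).$$
We have $\cos\phi\ge1-2\alpha$ and
$$\operatorname{Re}(e^{j\phi}\tau)\operatorname{Re}\tau\ge\tfrac12(\cos\phi-1)|\tau|^2\ge-\alpha\|\Delta\|^2.$$
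The derivative is thus at least $(1-p\alpha)\|v\|^{p-2}\|\Delta\|^2$. Since $\|v\|\ge\|\Delta\|/4$ on at least half of $[0,1]$, integration proves the claim. ∎

**Remark 1.** Junction buses with zero injection contribute nothing to the left side. Its nonnegativity therefore survives Kron reduction, and Section IV remains valid with such buses present. They are not counted in $N$, and no limit is imposed on their voltages.

## IV. IODP-Based Certification of Fluctuating Scenarios

### A. From Local IODP to a Per-Bus Bound

We weight each storage function by a constant chosen from the trajectory itself. For later use, we allow a mismatch $d_i$ on the right side of (2). A *ramp* moves $(w,d)$ linearly from $(w^0,d^0)$ to $(w^1,0)$ during $0\le t\le1$ and then holds it constant.

**Theorem 2.** Assume Condition 1, and let the network belong to $\mathcal N_N$. Let $2\le p\le1/\alpha$, with $p=\infty$ allowed if $\alpha=0$. There is $C_1=C_1(\sigma,b)$ with the following property.

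Consider a ramp with $\|w^0\|_\infty,\|w^1\|_\infty\le\sigma/(2b)$. Let $z(0)$ satisfy the network equation and have margin $r$. Put
$$R_i=|f_i(z_i(0))|+|w_i^1-w_i^0|+|d_i^0|.$$
If $C_1\|R\|_p<r$, the solution exists for all $t\ge0$, stays in $\mathcal D$, and converges exponentially to an equilibrium in $\mathcal D$ for $w^1$. The path lengths $\Lambda_i=\int_0^\infty|\dot z_i|\,dt$ satisfy $\|\Lambda\|_p\le C_1\|R\|_p$.

*Proof.* Letting $|\dot V_i|\to\infty$ in (3) gives $\operatorname{Re}(\bar v e^{j\theta}D_Vh_i[v])\ge\sigma|v|^2$. Together with $|w_iD\ell|\le\sigma/2$ and Lemma 1 for $p=2$, this shows that the Jacobian of (2) in $V$ is nonsingular. Hence a unique local, piecewise $C^1$ solution exists.

Fix $T$ in its interval of existence and put $\kappa=\sigma/(4b)$. Work in the Hilbert space $L^2([0,T],e^{2\kappa t}dt)$, and let $a_i=\|\dot V_i\|$. Integrate the derivative of $e^{2\kappa t}S_i$. Using (3), $S_i\ge0$ and $2\kappa S_i\le\sigma|f_i|^2/2$, we obtain
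$$\tfrac\sigma2\|f_i\|^2+\sigma a_i^2\le bR_i^2+\operatorname{Re}\langle e^{j\theta}\dot J_i,\dot V_i\rangle.\tag{4}$$
Differentiating the network equation gives
$$\dot J_i=-(\boldsymbol Y\dot V)_i-w_iD\ell[\dot V_i]-\dot w_i\ell(V_i)+\dot d_i.$$
The second term has norm at most $\sigma a_i/2$, and the last two have norm at most $CR_i$. Young's inequality then turns (4) into
$$\tfrac\sigma4a_i^2\le CR_i^2-\operatorname{Re}\langle e^{j\theta}(\boldsymbol Y\dot V)_i,\dot V_i\rangle.$$
For finite $p$, multiply by $a_i^{p-2}$ and sum. By Lemma 1 and Hölder's inequality,
$$\|a\|_p^p\le C\sum_ia_i^{p-2}R_i^2\le C\|a\|_p^{p-2}\|R\|_p^2.$$
Thus $\|a\|_p\le C\|R\|_p$. The constant is independent of $p$, which also gives the case $p=\infty$.

Next, (4) and $\|\dot J_i\|\le b(\|f_i\|+a_i)$ give $\|f_i\|\le C(a_i+R_i)$. By Cauchy–Schwarz, for $0\le t\le T$,
$$\int_t^T|\dot z_i|\le Ce^{-\kappa t}(a_i+R_i).\tag{5}$$
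This proves the length bound uniformly in $T$. The solution therefore stays in a compact subset of $\mathcal D$ and extends to all times. By (5) it converges exponentially. Since $f_i$ is continuous and integrable along the solution, the limit is an equilibrium. ∎

Since $\|R\|_{1/\alpha}\le N^\alpha\|R\|_\infty$, it suffices for each bus to check
$$R_i<rN^{-\alpha}/C_1.\tag{6}$$
This test neither computes an equilibrium nor assumes that one exists.

Theorem 2 also gives stability. Let $z^*\in\mathcal D$ be an equilibrium for a constant scenario with $\|w\|_\infty\le\sigma/(2b)$. Near $z^*$ we have $R_i\le b|z_i(0)-z_i^*|$. Hence $z^*$ is Lyapunov stable and all nearby solutions converge to the equilibrium set. If $z^*$ is isolated, it is asymptotically stable.

### B. Worst-Case and Random Scenarios

We use Hoeffding's inequality. For independent mean-zero $X_i\in[-1,1]$ and real $a_i$,
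$$\mathbb P\Big(\big|\textstyle\sum_ia_iX_i\big|>t\Big)\le2e^{-t^2/(2\|a\|_2^2)}.$$
Consequently the $L^q$ norm of the sum is at most $C\sqrt q\,\|a\|_2$ for $q\ge1$.

**Theorem 3.** Assume Condition 1, let the network belong to $\mathcal N_N$, and let $w=0$ have an equilibrium $z^\circ$ with margin $r$. There is $c=c(\sigma,b,r)>0$ such that:

1. Every scenario with $\|w\|_\infty\le cN^{-\alpha}$ is admissible. Under the ramp from $z^\circ$, the solution converges to an equilibrium without leaving $\mathcal D$.
2. If $\psi>0$, then
$$\mathbb P(\varepsilon\xi\text{ is not admissible})\le\exp\Big(\frac2\alpha-\frac{c}{\varepsilon^2N^\alpha}\Big).\tag{7}$$

*Proof.* Part 1 follows from (6). For part 2, put $p=1/\alpha$. We may assume that $\varepsilon^2N^\alpha$ is below any prescribed constant depending on $\sigma,b,r$, since otherwise (7) is trivial for small $c$.

*Linear response.* Fix $\bar w\in\mathbb R^N$. For small $t>0$, Theorem 2 with exponent $2$ gives an equilibrium $z^t$ for $t\bar w$ with $\|z^t-z^\circ\|_2\le C_1t\|\bar w\|_2$. Any limit point $\tilde z$ of $(z^t-z^\circ)/t$ as $t\to0$ solves
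$$Df_i(z_i^\circ)\tilde z_i=0,\qquad(\boldsymbol Y\tilde V)_i+Dh_i(z_i^\circ)\tilde z_i+\bar w_i\ell(V_i^\circ)=0.\tag{8}$$
Thus (8) is solvable for every $\bar w$. Its minimum-norm solution is $\boldsymbol G\bar w$ for a linear map with $\|\boldsymbol G\|_{2\to2}\le C_1$.

*Concentration.* Now let $\tilde z=\varepsilon\boldsymbol G\xi$. Each row of $\boldsymbol G$ has Euclidean norm at most $C_1$. For $q\ge2p$, the inequalities of Jensen and Hoeffding give
$$\big(\mathbb E\|\tilde z\|_{2p}^q\big)^{1/q}\le N^{\alpha/2}\max_i\big(\mathbb E|\tilde z_i|^q\big)^{1/q}\le C_2\varepsilon\sqrt q\,N^{\alpha/2}.$$
Fix a small $t_0=t_0(\sigma,b,r)\le r/2$ and take $q=t_0^2/(e^2C_2^2\varepsilon^2N^\alpha)$. Markov's inequality gives
$$\mathbb P(\|\tilde z\|_{2p}>t_0)\le e^{2p-q}.$$
This bound is trivially true when $q<2p$ as well.

*Correction.* Suppose $\|\tilde z\|_{2p}\le t_0$. Start at $z(0)=z^\circ+\tilde z$, which has margin $r/2$. Take $w^0=w^1=\varepsilon\xi$, and let $d^0$ be the residual of (2) at this point. By (8) and Taylor's theorem, $R_i\le C(|\tilde z_i|^2+\varepsilon^2)$. The network term is linear and contributes no remainder. Therefore
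$$\|R\|_p\le C(t_0^2+\varepsilon^2N^\alpha)<r/(2C_1),$$
and Theorem 2 supplies an equilibrium in $\mathcal D$. ∎

**Remark 2.** The linear response satisfies $\|\tilde z\|_\infty\le C\varepsilon\sqrt{\log N}$ with high probability. Linearization thus suggests a random tolerance of order at least $1/\sqrt{\log N}$. The next section shows that this prediction is false whenever $\psi>0$.

## V. Limits of Decentralized Control and Optimal Passivation

### A. A Limit for Every Smooth Common Control Law

If all buses have the steady-state characteristic $J=H(V)$, their equilibrium voltages solve
$$(\boldsymbol YV)_i+H(V_i)+w_i\ell(V_i)=0.\tag{9}$$
Let $\mathcal H_L$ be the set of $C^2$ maps $H:\mathbb C\to\mathbb C$ with $|H|,|DH|,|D^2H|\le L$. Call $w$ *infeasible* if, for every $H\in\mathcal H_L$, (9) has no solution in $\Omega^N$.

**Theorem 4.** Let $0<\psi<\pi/2$ and $L,\delta>0$. For every sufficiently large $N$ there is a planar network in $\mathcal N_N$, using only the impedance angles $\theta\pm\psi$, such that:

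1. If $N^{-\alpha+\delta}\le\varepsilon\le1$, some scenario with $\|w\|_\infty\le\varepsilon$ is infeasible.
2. If $N^{-\alpha/2+\delta}\le\varepsilon\le1$, the scenario $\varepsilon\xi$ is infeasible with probability at least $1-1/N$.

No passivity or stability is assumed. The map $H$ may even be chosen after the network and scenario are known. In particular, it may depend on a system-wide signal such as a common frequency or a broadcast set-point.

### B. Construction of the Network

Fix $0<\eta<\min\{\delta/4,\alpha/4,\frac12-\alpha\}$ and set $p=1/(\alpha+\eta)>2$. Put
$$\mu=\tan(\psi/2),\qquad\Gamma(x)=e^{-\mu x}\cos(\psi-x).$$
Then $\Gamma'(0)=\mu$ and $\Gamma''(0)=-(1+\mu^2)$. For an integer $m\ge3$, define
$$\beta=\frac\pi m,\qquad\rho=\frac{\Gamma(0)-\Gamma(-\beta)}{\Gamma(\beta)-\Gamma(0)},\qquad\lambda=\rho e^{-\mu\beta}.\tag{10}$$
Taylor expansion gives $\log\rho=(1+\mu^2)\beta/\mu+O(\beta^2)$. Hence $\mu\beta/\log\rho\to\mu^2/(1+\mu^2)=\alpha$ as $m\to\infty$. Fix $m$ so large that
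$$\beta<\min\{\psi,\tfrac\pi2-\psi\},\qquad1<\lambda\le\rho^{1-\alpha+\eta}.\tag{11}$$

*Backbone.* Let $n$ be the largest integer with $m\sum_{k=0}^n\lceil\rho^k\rceil\le N$. The *hubs* are the pairs $a=(k,\nu)$ with $0\le k\le n$, $\nu\in\mathbb Z/2m\mathbb Z$ and $\nu\equiv k\pmod2$. Each level $k$ has $m$ hubs. For $k<n$, join $(k,\nu)$ to $(k+1,\nu\pm1)$ by the admittance
$$K\rho^ke^{-j(\theta\pm\psi)},\qquad K=N^{3\eta}.$$
This is a diagonal square lattice on a cylinder, so it is connected and planar. Let $\boldsymbol Y_b$ be its admittance matrix.

*Feeders.* Put $N_k=\lceil\rho^k\rceil$ for $k<n$, and choose $N_n$ maximal subject to $m\sum_kN_k\le N$. Then $N_k$ is comparable to $\rho^k$, and $N$ to $\rho^n$. Attach $N_k-1$ leaf buses to each hub of level $k$. Fewer than $m$ buses remain, and we attach these *spare* leaves to distinct hubs of level $n$.

Every leaf of hub $(k,\nu)$ is connected through the impedance
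$$(2+\cos\beta\nu)\,\zeta.$$
The modulus $|\zeta|$ is a small constant chosen below. Its argument is one of $\theta\pm\psi$, chosen so that $\zeta e^{-j\varphi}$ is not real. This is possible because $0<2\psi<\pi$.

For a vector $v$ on the hubs, define
$$\|v\|_*=\Big(\frac1N\sum_{a=(k,\nu)}N_k|v_a|^p\Big)^{1/p},\qquad\hat v_k=\frac1m\sum_\nu v_{k,\nu}e^{-j\beta\nu}.$$
Fix a hub $o$ of level $n$. The next lemma says that backbone voltages are nearly uniform on average, while one spatial pattern of current is strongly amplified.

**Lemma 5.** There are weights $\omega_k>0$ with $\sum_k\omega_k\ge c$ such that every vector $e$ on the hubs satisfies
$$\sum_k\omega_k|\hat e_k|\le CN^{2\eta}\|e\|_*.\tag{12}$$
Moreover, if $(\boldsymbol Y_bU)_a=-N_kI_a$ at every hub $a=(k,\nu)$, then
$$\|U-U_o\|_*\le CN^{-3\eta}(\log N)\|I\|_*,\tag{13}$$
$$\Big|\sum_k\omega_k\hat I_k\Big|\le CN^{-\alpha+4\eta}\max_a|U_a|.\tag{14}$$

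*Proof.* Put $v=U-U_o$ and $E=\sum\rho^k|v_a-v_{a'}|^p$, where the sum runs over the backbone lines and $k$ is the lower level of the line. Since $p\alpha<1$, Lemma 1 and Hölder's inequality give
$$cKE\le N\|I\|_*\|v\|_*^{p-1}.$$
A line between levels $i$ and $i+1$ has voltage drop at most $(E/\rho^i)^{1/p}$. From a hub of level $k$ we reach $o$ by climbing to level $n$ and then using at most $2m$ lines of the last layer. Summing the geometric series gives $|v_a|^p\le CE\rho^{-k}$. Hence $N\|v\|_*^p\le C(n+1)E$, and (13) follows.

Next, put $\gamma_0=\cos\psi$ and $\gamma_\pm=\cos(\psi\pm\beta)$. Taking the Fourier coefficient of the hub equations gives
$$-\frac{e^{j\theta}N_k\hat I_k}{2K}=\rho^k(\gamma_0\hat U_k-\gamma_-\hat U_{k+1})+\rho^{k-1}(\gamma_0\hat U_k-\gamma_+\hat U_{k-1}).\tag{15}$$
The first term is absent for $k=n$, and the second for $k=0$. Consider
$$Q(x)=\gamma_-x^2-(\rho+1)\gamma_0x+\rho\gamma_+.$$
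By (10), $Q(\lambda)=0$. Also $Q(0)>0$ and $Q(\gamma_0/\gamma_-)=-\rho\sin^2\beta/\gamma_-<0$. The other root $\lambda'$ therefore satisfies $0<\lambda'<\gamma_0/\gamma_-<1<\lambda$.

Choose $t\in(0,1)$ with $t\lambda+(1-t)\lambda'=\gamma_0/\gamma_-$, and set
$$\chi_k=t\lambda^{n-k}+(1-t)(\lambda')^{n-k},\qquad\omega_k=\chi_kN_k/N.$$
Then $0<\chi_k\le\lambda^{n-k}$ and $\omega_n\ge c$.

Multiply (15) by $\chi_k$ and sum over $k$. For $0<k<n$, the coefficient of $\hat U_k$ is
$$-\rho^{k-1}\big(\gamma_-\chi_{k-1}-(\rho+1)\gamma_0\chi_k+\rho\gamma_+\chi_{k+1}\big)=0.$$
The coefficient of $\hat U_n$ is $\rho^{n-1}(\gamma_0\chi_n-\gamma_-\chi_{n-1})=0$. That of $\hat U_0$ is $\gamma_0\chi_0-\gamma_+\chi_1$, whose modulus is at most $\lambda^n$. Thus $|\sum_k\omega_k\hat I_k|\le2K\lambda^n|\hat U_0|/N$, and (11) gives (14).

Finally, $|\hat e_k|\le(N/N_k)^{1/p}\|e\|_*\le C\rho^{(\alpha+\eta)(n-k)}\|e\|_*$, while $\omega_k\le C\rho^{-(\alpha-\eta)(n-k)}$. Multiplying and summing proves (12). ∎

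### C. Feeder Losses and Proof of the Limit

Enlarge $L$ so that $\ell\in\mathcal H_L$. The next lemma shows how a feeder turns a zero-mean fluctuation into a mean current.

**Lemma 6.** Let $H\in\mathcal H_L$, $|w|\le1$ and $|Z|\le1/(4L)$. A bus connected through the impedance $Z$ to a voltage $U$ draws a uniquely determined current $F(U,w)$. This function is $C^2$ and $4L$-Lipschitz in $U$, and
$$\begin{aligned}F(U,0)&=H(U)+O(|Z||H(U)|),\\ \partial_wF(U,w)&=\ell(U)+O(|Z|),\\ \partial_w^2F(U,w)&=-2D\ell(U)[Z\ell(U)]+O(|Z|^2).\end{aligned}$$
The implied constants depend only on $L$.

*Proof.* The equations are $F=H(V)+w\ell(V)$ and $V=U-ZF$. They define $V$ as the fixed point of a contraction with constant $1/2$. This gives uniqueness and the Lipschitz bound, and the implicit function theorem gives smoothness. At $w=0$ we have $|F-H(U)|\le L|Z||F|$, which proves the first estimate.

Write $W=H+w\ell$. Differentiating in $w$ gives
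$$F_w=\ell(V)-DW[ZF_w],$$
$$F_{ww}=-2D\ell[ZF_w]+D^2W[ZF_w,ZF_w]-DW[ZF_{ww}],$$
with derivatives evaluated at $V$. Since $|V-U|\le2L|Z|$, the other two estimates follow. ∎

The leading term of $\partial_w^2F$ does not degenerate on our feeders. Indeed, for $U\in\Omega$ and $\tau\in\mathbb C$,
$$D\ell(U)[\tau U]=e^{-j\varphi}U\big(g\tau+|U|g'\operatorname{Re}\tau\big).$$
Taking $\tau=\zeta e^{-j\varphi}g$ and keeping the imaginary part of the bracket gives
$$\big|D\ell(U)[\zeta\ell(U)]\big|\ge|U|g^2\,|\operatorname{Im}(\zeta e^{-j\varphi})|\ge c|\zeta|.\tag{16}$$

*Proof of Theorem 4.* Suppose that (9) has a solution in $\Omega^N$ for some $H\in\mathcal H_L$. Let $U$ be its hub voltages. Let $N_kI_a$ be the total current drawn by the devices and loads at hub $a=(k,\nu)$ and its leaves, so that Lemma 5 applies.

In each case we establish a decomposition
$$I_a=A+B\cos\beta\nu+\tau_a+e_a+e_a'\tag{17}$$
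with $A,B\in\mathbb C$ and
$$\begin{gathered}|B|\ge cN^{-\alpha+\delta},\qquad|\tau_a|\le C_0|\zeta|(|A|+|B|),\\ \|e\|_*\le CN^{-\alpha/2}(\log N)|B|,\qquad|e'_a|\le C|U_a-U_o|.\end{gathered}\tag{18}$$
All constants are uniform in $H$, and $C_0$ is independent of $|\zeta|$. The term $e'_a$ is the error made by evaluating all currents at the hub voltage $U_o$ instead of $U_a$. Its bound follows from Lemma 6, with $Z=0$ for the hub bus itself. It remains to expand the currents at $U_o$.

*1) Worst case.* Set $w_i=\varepsilon\cos\beta\nu$ at hub $(k,\nu)$ and all its leaves. The first two estimates of Lemma 6 give (17) with
$$A=H(U_o),\qquad B=\varepsilon\ell(U_o).$$
Here $|B|\ge c\varepsilon$. The term $e$ accounts only for the spare leaves, so $|e_a|\le C/N$. Since $\alpha<1/2$, (18) holds.

*2) Random case.* There are $O(\log N)$ hubs. By Hoeffding's inequality, with probability at least $1-1/N$, the non-spare leaves of every hub satisfy
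$$\Big|\sum\xi_i\Big|+\Big|\sum(\xi_i^2-s^2)\Big|\le C\sqrt{N_k\log N}.$$
This event does not depend on $H$ or $U$, and we assume that it occurs.

Expand $F(U_o,\varepsilon\xi_i)$ to second order using Lemma 6. The leaves of one hub share the coefficient $\partial_wF(U_o,0)$, so their linear terms sum to $O(\varepsilon\sqrt{N_k\log N})$. We obtain (17) with
$$B=-\varepsilon^2s^2D\ell(U_o)[\zeta\ell(U_o)],\qquad A=H(U_o)+2B,$$
$$|\tau_a|\le C\big(|\zeta||H(U_o)|+|\zeta|^2\varepsilon^2\big),\qquad|e_a|\le C\varepsilon\sqrt{\frac{\log N}{N_k}}+\frac CN.$$
The term $e_a$ collects the sampling errors, the deviation of the hub bus, and any spare leaf. By (16), $|B|\ge c|\zeta|\varepsilon^2$, which gives the first two bounds in (18). Since $p\ge2$, $1/p>\alpha$ and $\varepsilon\ge N^{-\alpha/2}$,
$$\|e\|_*\le C\varepsilon N^{-\alpha}\log N\le C\varepsilon^2N^{-\alpha/2}\log N.$$
So (18) holds in this case too.

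*3) Contradiction.* Fix $\zeta$, independently of $N$, with $3|\zeta|\le1/(4L)$ and $C_0|\zeta|\le1/10$. Put $M=|A|+|B|$.

By (13), $\|e'\|_*\le CN^{-3\eta}(\log N)\|I\|_*$. Inserting this in (17) gives $\|I\|_*\le3M$ for large $N$. As $2\eta<\alpha/2$, it follows that
$$\|e+e'\|_*=o(N^{-2\eta})M.\tag{19}$$

The backbone has no shunts, so $\sum_aN_kI_a=0$. Also, $\cos\beta\nu$ sums to zero on each level. Averaging (17) therefore gives $|A|\le M/10+o(M)$. Hence $M\le2|B|$ and $|\tau_a|\le|B|/5$.

On each level, the Fourier coefficient of $A+B\cos\beta\nu$ is $B/2$. Using $\omega_k>0$, (12) and (19), we get
$$\Big|\sum_k\omega_k\hat I_k\Big|\ge\Big(\frac12-\frac15\Big)|B|\sum_k\omega_k-o(|B|)\ge c|B|.$$
Since $\Omega$ is bounded, (14) now gives $|B|\le CN^{-\alpha+4\eta}$. For large $N$ this contradicts (18), because $4\eta<\delta$. ∎

### D. Passivation Control and the Exact Size Law

Call a bus model *regular* if there are $L$ and $H\in\mathcal H_L$ such that $h(z)=H(V)$ at every point of its region where $f(z)=0$.

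Consider a $C^2$ device $\dot x=f(x,u)$, $y=h(x,u)$, whose ports are $(u,y)=(V,J)$ or $(u,y)=(J,V)$. Suppose it has a rest point with $J=0$ and $V=V^\circ\in\operatorname{Int}\Omega$. For the two port choices, apply respectively
$$\tilde J=J+k_ce^{-j\theta}(V-V^\circ)\qquad\text{or}\qquad\tilde V=V+k_ce^{j\theta}J.\tag{20}$$
This is an I/O transformation in the sense of [1]. It acts as a virtual impedance at the middle line angle and preserves the rest point.

**Proposition 7.** Suppose that $D_xf$ is Hurwitz at the rest point. For every sufficiently large $k_c$, there is a neighborhood of that point on which the controlled device has the form (1), is regular, and satisfies Condition 1.

*Proof.* Choose $\boldsymbol P\succ0$ with $\boldsymbol PD_xf+D_xf^{\mathrm T}\boldsymbol P\preceq-2\boldsymbol I$ near the rest point. The Krasovskii storage $S=f^{\mathrm T}\boldsymbol Pf$ satisfies
$$\dot S\le-2|f|^2+C|f||\dot u|.$$
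For either port choice, the rotated supply in (3) at the controlled port is at least $k_c|\dot u|^2-C|\dot u|(|f|+|\dot u|)$, with $C$ independent of $k_c$. For large $k_c$, the supply thus exceeds $\dot S$ by at least $|f|^2+|\dot u|^2$. With voltage input, this is (3).

With current input, $D_J\tilde V$ is invertible for large $k_c$. Hence $(x,\tilde V)$ are local coordinates, and the device takes the form (1). Since $|\dot{\tilde V}|\le(C+k_c)(|f|+|\dot J|)$, inequality (3) holds with a smaller $\sigma$.

Finally, $f=0$ determines $x$ locally as a $C^2$ function of $u$, so the steady-state map from input to output is $C^2$. With current input, this map is locally invertible for large $k_c$. Shrinking the neighborhood and applying a cutoff gives regularity and the derivative bounds. ∎

**Theorem 8.** Let $0<\psi<\pi/2$. Every balanced regular bus model satisfies
$$\varepsilon_N^{\rm wc}\le N^{-\alpha+o(1)},\qquad\varepsilon_N^{\rm rd}\le N^{-\alpha/2+o(1)}.$$
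If it also satisfies Condition 1, as the controlled devices of Proposition 7 do, then
$$\varepsilon_N^{\rm wc}=N^{-\sin^2(\psi/2)+o(1)},\qquad\varepsilon_N^{\rm rd}=N^{-\frac12\sin^2(\psi/2)+o(1)}.$$
If $\psi=0$, every balanced model satisfying Condition 1 has both tolerances bounded below by a positive constant.

*Proof.* For a regular model, an infeasible scenario is not admissible. Theorem 4, applied for each $\delta>0$, gives the upper bounds. Placing every bus at its rest point gives a nominal equilibrium whose margin is independent of the network. Theorem 3 then yields $\varepsilon_N^{\rm wc}\ge cN^{-\alpha}$ and, for $\psi>0$, $\varepsilon_N^{\rm rd}\ge cN^{-\alpha/2}$. For $\psi=0$, use $\varepsilon_N^{\rm rd}\ge\varepsilon_N^{\rm wc}\ge c$. ∎

## VI. Case Study

### A. Size of the Exponents

Table I evaluates the size factors in Theorem 3 at $N=10^6$, with $\theta$ at the middle of the angle range. For comparison, the unweighted sum of storage functions corresponds to $p=2$ and gives the worst-case factor $N^{1/2}=1000$.

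**TABLE I.** Size factors for one million buses.

| Range of $X/R$ | $\alpha$ | Worst case, $N^\alpha$ | Random, $N^{\alpha/2}$ |
|---|---|---|---|
| Uniform | 0 | 1 | 1 |
| 1 to 10 | 0.029 | 1.5 | 1.2 |
| 0.3 to 10 | 0.084 | 3.2 | 1.8 |
| 0 to $\infty$ | 0.146 | 7.6 | 2.7 |

### B. A Radial Network

Polynomial amplification also occurs without loops. Take a complete binary tree of height $n$, so that $N=2^{n+1}-1$. Place the static device $J=e^{-j\theta}(V-V^\circ)$ at every bus. It satisfies Condition 1. Join each bus of height $k+1$ to its two children by the impedances $e^{j(\theta\pm\psi)}/(k+1)$.

After multiplying all currents by $e^{j\theta}$, a subtree of height $k$ has Norton admittance $k+1$. This follows by induction from
$$1+\frac{k+1}{1+e^{j\psi}}+\frac{k+1}{1+e^{-j\psi}}=k+2.$$
Each line multiplies the Norton current by $(1+e^{\pm j\psi})^{-1}$. At $w=0$, each of the $2^n$ leaves therefore satisfies
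$$\Big|\frac{\partial V_{\rm root}}{\partial w_i}\Big|=\frac{|\ell(V^\circ)|}{(n+1)(2\cos(\psi/2))^n}.$$
Choose the signs $w_i=\pm\varepsilon$ at the leaves to align either the real or the imaginary parts. The first-order root deviation is then at least $\varepsilon|\ell(V^\circ)|\sec^n(\psi/2)/(2n+2)$. For $\psi=\pi/4$, this sensitivity grows in $N$ with exponent $\log_2\sec(\pi/8)\approx0.114$, compared with $\alpha\approx0.146$.

## VII. Conclusion

For phasor networks known only through their range of line angles, the best tolerance of a common, balanced, regular bus model is $N^{-\alpha+o(1)}$ in the worst case and $N^{-\alpha/2+o(1)}$ under independent zero-mean fluctuations, where $\alpha=\sin^2(\psi/2)$. Strict IODP, rotated to the middle line angle, attains both rates. It also yields the local test (6), which requires no equilibrium computation.

The limiting networks have unbounded degrees and line admittances, so a particular grid may tolerate more. The limit does not cover bus-by-bus tuning to a known network, nonsmooth characteristics, or ideal voltage regulation. The random guarantee concerns the existence and local stability of the equilibrium, not the transient leading to it. The exact exponent for radial networks and the effect of line dynamics are not determined here.
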